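# Critical cluster sizes for variable selection in a generalized semiparametric model with repeated measurements

Claude

*Autonomous unpublished manuscript*

**Abstract** Ma, Huang and Tsai (2016) select variables in a marginal semiparametric model of fixed dimension without specifying the within-subject dependence. In this paper, we study how far this can be extended, with feasible computation, to an index of $p$ covariates of which $s$ are relevant. We consider $m$ binary responses per subject with prevalence one half, Gaussian covariates with known positive exchangeable correlation across visits, and a mean function $\delta f$ of Hermite rank $\ell\ge3$. Under the least favourable dependence, there is an exponent $k$ such that, up to logarithmic factors, $\min(s,\sqrt p)^k$ subjects are necessary for statistical query algorithms and, if $k\ge2$, sufficient in polynomial time. Our main result determines $k$ as $\delta\to0$. It is a step function of $m\delta^2$ whose jumps are given by a truncated moment problem. One jump, $\tau_*$, has a closed form: $k\le2$ above it, whereas below it $k\ge\min(4,\ell)$ in the limit. For suitable smooth $f$ and covariate correlation, an arbitrarily small relative change in cluster size produces an arbitrarily large change in $k$.

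**Keywords** Marginal model · Single-index model · Repeated measurements · Statistical query lower bound · Moment matching · Balanced sampling

## 1 Introduction

Longitudinal studies now record many covariates at each visit, while little is usually known about the joint distribution of a subject's responses. Marginal models suit such data because they specify only the mean. They can be fitted by generalized estimating equations (Liang and Zeger 1986) or by the quadratic inference function (QIF; Qu et al. 2000), and a wrong working correlation is expected to cost only some efficiency.

Ma et al. (2016) applied this approach to a model that joins a single index with varying coefficients. For a fixed number of covariates, they gave an oracle property for a penalized QIF estimator under an unknown correlation structure. Penalized marginal methods with a growing number of covariates were studied by Wang et al. (2012) and Green et al. (2021). For an index model, however, the criterion is not convex. Hence, one must also ask how many subjects are needed before the index can be found in reasonable time.

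This question is well understood for independent observations with Gaussian covariates. Dudeja and Hsu (2018) and Ben Arous et al. (2021) identified the role of the Hermite rank of the mean function. Damian et al. (2024) introduced the generative exponent $k$, the lowest order at which a moment of the index depends on the response. They gave a statistical query lower bound of order $p^{k/2}$ and a polynomial-time estimator attaining it for $k\ge2$. Chen et al. (2026) obtained the order $s^k$ for sparse indices. Damian et al. (2025) and Diakonikolas et al. (2025) treated several indices, the latter with adversarial label noise. The lower bounds descend from the moment matching method of Diakonikolas et al. (2017). It is also known, in the Boolean setting, that correlated inputs can make a hard learning problem easy (Bshouty et al. 2005).

These results do not say whether repeated measurements help in a marginal model. The generative exponent is a property of a joint law, and a marginal model fixes only $m$ of the $2^m-1$ conditional moments of $m$ binary responses. The remaining ones may be arranged so as to cancel the benefit of correlated visits.

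In this paper, we determine when such cancellation is possible. Let the responses take values $\pm1$ with mean $\delta f$, where $f$ is centred, has Hermite coefficients $f_\nu$, and has Hermite rank $\ell\ge3$. Let the covariates be Gaussian with exchangeable correlation $\rho\in(0,1)$ across visits. For each $2\le d<\ell$, we show that the largest cluster size at which the dependence can hide all moments of order at most $d$ is $\{\tau_d+o(1)\}/\delta^2$ as $\delta\to0$. We characterize every $\tau_d$ and prove that

$$
\tau_2=\tau_*:=\Big\{(1-\rho)\sum_{\nu\ge\ell}\nu f_\nu^2\rho^{\nu-1}\Big\}^{-1},
$$

and that $\tau_3=\tau_*$ if $\ell\ge4$. With more than $\tau_*/\delta^2$ visits, about $\min(s^2,p)$ subjects suffice in polynomial time under every dependence structure. With a fixed fraction fewer visits, small $\delta$ and $\ell\ge4$, some dependence structure forces statistical query algorithms to use at least about $\min(s^4,p^2)$ subjects.

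Theorems 1 and 2, which translate hidden moments into sample sizes, adapt the methods cited above to an unspecified joint law. The main contribution is in Theorems 3 and 4. It rests on a construction of binary vectors with prescribed conditional means and exactly matched moments, which uses the rounding idea of Beck and Fiala (1981) and Deville and Tillé (2004).

Section 2 describes the model. Section 3 gives the lower bound and the estimation algorithm, and Sect. 4 derives the critical cluster sizes. Section 5 contains examples and Sect. 6 a discussion. All proofs are in the Appendix.

## 2 A marginal model with unspecified dependence

We observe $n$ independent subjects at $m$ visits each, and suppress the subject index. At visit $j$, the response is $Y_j\in\{-1,1\}$ and the covariates are $X_j\in R^p$, $Z_j=(Z_j^{(1)},Z_j^{(2)})$ and $T_j$. With a known link $\vartheta$, such as the logit, the model of Ma et al. (2016) is

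$$
\vartheta\{P(Y_j=1\mid\text{covariates})\}=g(X_j^{\mathrm T}\beta)+\alpha_1(T_j)^{\mathrm T}Z_j^{(1)}+\alpha_2^{\mathrm T}Z_j^{(2)}. \tag{1}
$$

We condition on the covariates of all visits, which is the usual requirement for a nondiagonal working correlation (Pepe and Anderson 1994). Example 3 treats conditioning on the current visit only. The index belongs to

$$
\Theta_s=\{\beta\in R^p:\|\beta\|=1,\ \beta_1>0,\ |\mathrm{supp}(\beta)|\le s\},\qquad 1\le s\le p.
$$

Let $X$ be the $m\times p$ matrix with rows $X_j^{\mathrm T}$. We assume that its columns are independent $N(0,\mathbf R)$ vectors, where $\mathbf R=(1-\rho)\mathbf I+\rho\mathbf 1\mathbf 1^{\mathrm T}$. Suppose that the remaining covariates are independent of $X$ and have the same law at each visit. Averaging over them in (1) gives

$$
E(Y_j\mid X)=\delta f(X_j^{\mathrm T}\beta),\qquad j=1,\dots,m, \tag{2}
$$

where $|f|\le1$ and $\delta$ is the signal amplitude. Conversely, for $0<\delta<1$, every model (2) is an instance of (1) with $\alpha_1=0$, $\alpha_2=0$ and $g=\vartheta\{(1+\delta f)/2\}$. Accordingly, we work with (2). Our lower bounds hold in this submodel of (1), and our upper bound allows any $\alpha_1$ and $\alpha_2$ that lead to (2). Apart from (2), the law of $Y=(Y_1,\dots,Y_m)$ given $X$ is unrestricted, and it may depend on all of $X$.

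Let $G\sim N(0,1)$, let $h_0,h_1,\dots$ be the orthonormal Hermite polynomials, and put $f_\nu=E\{f(G)h_\nu(G)\}$. We assume that $f_0=0$, so that the prevalence is one half. The Hermite rank is $\ell=\min\{\nu:f_\nu\ne0\}$. We study $\ell\ge3$, the case in which the first two moments of $X_j$ given $Y_j$ carry no information on $\beta$. Finally, let

$$
r=\min(s,\sqrt p),\qquad \mathrm{dist}(\beta,\beta')=\min(\|\beta-\beta'\|,\|\beta+\beta'\|).
$$

## 3 Sample sizes for index selection

In this section, $m$, $\delta$, $\rho$ and $f$ are fixed while $p$ grows. Constants may depend on these four quantities.

### 3.1 The masking exponent and a lower bound

Let $U=X\beta$. We call a law of $(U,Y)$ *admissible* if $U\sim N(0,\mathbf R)$ and $E(Y_j\mid U)=\delta f(U_j)$ for all $j$. We call it *$d$-masked* if

$$
E\{P(U)\mid Y\}=EP(U)\quad\text{for every polynomial }P\text{ of degree at most }d.
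$$

Define the masking exponent

$$
k=k(m,\delta)=\min\{d\ge1:\text{no admissible law is }d\text{-masked}\}.
$$

Thus $k$ is the largest generative exponent compatible with the marginal means. Since $E\{Y_1h_\ell(U_1)\}=\delta f_\ell\ne0$, we have $k\le\ell$.

A statistical query algorithm (Kearns 1998; Feldman et al. 2017) adaptively submits functions $\phi(X,Y)\in[0,1]$ of one subject's complete record. For each of them, the oracle $\mathrm{VSTAT}(n)$ returns $E\phi$ with an error of at most $\max[1/n,\{E\phi(1-E\phi)/n\}^{1/2}]$. This models procedures that use the data through averages over $n$ subjects.

**Theorem 1** *Assume conditions* (C1)–(C3) *in the Appendix. There is a constant $c>0$ such that the following holds when $p\ge3$ and $1\le n\le c(r/\log p)^k$. For every randomized algorithm making at most $p^{(\log r)/2}$ queries, there are a $\beta\in\Theta_s$ with equal nonzero entries, a law satisfying* (2)*, and a $\mathrm{VSTAT}(n)$ oracle for which*

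$$
P\{\mathrm{dist}(\widehat\beta,\beta)\ge1/2\}\ge1/2.
$$

*Likewise, an algorithm that returns a set of variables fails to return $\mathrm{supp}(\beta)$ with probability at least $1/2$. Both statements hold even if the conditional law of $Y$ given $U$ is known.*

The obstacle is computational. Within the finite family used in the proof, exhaustive least squares identifies $\beta$ from $O(\log p\,\log r)$ subjects.

### 3.2 Estimation algorithm

Let $\widetilde X=\mathbf R^{-1/2}X$. For a sequence of visits $\mathbf j=(j_1,\dots,j_d)$, let $H_{\mathbf j}$ be the tensor of order $d$ whose $(l_1,\dots,l_d)$ entry is the Wick product of $\widetilde X_{j_1l_1},\dots,\widetilde X_{j_dl_d}$. This is their product minus its $L_2$ projection on the polynomials of degree less than $d$. Put

$$
\lambda_n=(\log p)^{\ell+1}n^{-1/2},\qquad n_1=\min(\lfloor n/3\rfloor,p^\ell).
$$

The dependence may place signal in directions unrelated to $\beta$. We therefore use the joint responses only to make a list of candidates, and let the marginal mean choose among them. The second part of Step 1 is a version of tensor unfolding (Montanari and Richard 2014).

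*Step 1.* For each $1\le d\le\ell$, $\mathbf j$ and $y\in\{-1,1\}^m$, let $\widehat A$ and $\widehat A'$ be the averages of $I(Y=y)H_{\mathbf j}$ over the first and second groups of $n_1$ subjects. Add to a list the tensor obtained by soft thresholding the entries of $\widehat A$ at $\lambda_{n_1}$. If $d\ge2$, also view $\widehat A$ and $\widehat A'$ as $p^a\times p^{d-a}$ matrices, where $a=\lfloor d/2\rfloor$. Add to the list an orthonormal eigenbasis of the symmetric part of $\widehat A\widehat A'^{\mathrm T}$, viewing each eigenvector as a tensor of order $a$.

*Step 2.* View each listed tensor as a matrix with $p$ rows. Let $\mathcal W$ be the collection of the left singular vectors of these matrices.

*Step 3.* For each $w\in\mathcal W$, average

$$
Y_1\{X_1h_{\ell-1}(w^{\mathrm T}X_1)-w\,h_{\ell-1}'(w^{\mathrm T}X_1)\} \tag{3}
$$

over the remaining subjects and soft threshold at $\lambda_n$. Normalize the longest of the resulting vectors to obtain $\widehat\beta$.

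The running time is polynomial in $n$ and $p$. The only model parameters used are $\rho$ and $\ell$.

**Theorem 2** *Assume conditions* (C1)–(C3) *and $n\ge r^{\max(k,2)}(\log p)^{2\ell+5}$. There is a constant $C$ such that, with probability tending to one as $p\to\infty$,*

$$
\mathrm{dist}(\widehat\beta,\beta)\le C\sqrt s\,\lambda_n,\qquad
\{l:|\beta_l|>C\lambda_n\}\subset\mathrm{supp}(\widehat\beta)\subset\mathrm{supp}(\beta).
$$

*The convergence is uniform over $\beta\in\Theta_s$ and over all laws of $Y$ given $X$ that satisfy* (2).

For $k\ge2$, the two sample sizes agree up to logarithmic factors. As in Damian et al. (2024), the lower bound concerns statistical query algorithms, while the estimator has access to the sample. It remains to find $k$.

## 4 Critical cluster sizes

### 4.1 The weak signal limit

Deleting a visit preserves both admissibility and masking. For $1\le d<\ell$, let $m_d(\delta)$ be the supremum of the cluster sizes for which an admissible $d$-masked law exists. Then

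$$
k(m,\delta)>d\quad\text{if and only if}\quad m\le m_d(\delta).
$$

Write $U_j=\sqrt\rho\,S+\sqrt{1-\rho}\,W_j$, where $S,W_1,\dots,W_m$ are independent standard normal variables. Define

$$
b_i(x)=E\{f(\sqrt\rho\,x+\sqrt{1-\rho}\,G)h_i(G)\}
=(1-\rho)^{i/2}\sum_{\nu\ge\ell}f_\nu\binom{\nu}{i}^{1/2}\rho^{(\nu-i)/2}h_{\nu-i}(x) \tag{4}
$$

for $1\le i\le d$, and $b=(b_1,\dots,b_d)$. The series follows from the Hermite addition formula. Note that $|b_i|\le1$ and $Eb_1(S)^2=1/\tau_*$.

The statistics $m^{-1/2}\sum_jY_jh_i(W_j)$ face two competing requirements. The marginal model gives them the conditional means $\sqrt m\,\delta\,b_i(S)$, whereas masking makes their low moments nearly Gaussian. This leads to the following problem, in which $m$ no longer appears.

For $\kappa=(\kappa_1,\dots,\kappa_d)$, write $h_\kappa(v)=\prod_ih_{\kappa_i}(v_i)$ and $|\kappa|=\sum_i\kappa_i$. Let $\tau_d$ be the supremum of those $\tau\ge0$ for which there is a random vector $(S,V)\in R\times R^d$, with finite moments of all orders, such that

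$$
S\sim N(0,1),\qquad E(V\mid S)=\sqrt\tau\,b(S), \tag{5}
$$

$$
E\{h_a(S)h_\kappa(V)\}=0\quad\text{whenever }1\le a+\sum_i i\kappa_i\le d. \tag{6}
$$

By (4), condition (5) already implies (6) for $|\kappa|\le1$. Hence $\infty=\tau_1\ge\tau_2\ge\dots\ge\tau_{\ell-1}$. We set $\tau_\ell=0$.

**Theorem 3** *Under conditions* (C1)–(C3)*, for every $1\le d<\ell$,*

$$
\lim_{\delta\to0}\delta^2m_d(\delta)=\tau_d.
$$

*Consequently, if $\delta\to0$ and $m\delta^2\to\tau\in(0,\infty)\setminus\{\tau_2,\dots,\tau_{\ell-1}\}$, then eventually*

$$
k(m,\delta)=\min\{d:\tau>\tau_d\}.
$$

*In addition, $m_2(\delta)\le\tau_*/\delta^2$ for every $\delta\in(0,1)$.*

The masking in this theorem is exact at finite $m$. Approximate masking would not suffice, because a fixed discrepancy in a low moment determines the exponent once $p$ is large.

### 4.2 The values of the thresholds

**Theorem 4** *Under conditions* (C1)–(C3)*, the following hold.*

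(i) *$\tau_2=\tau_*$. If $\ell\ge4$, then also $\tau_3=\tau_*$.*

(ii) *For $2\le d<\ell$, there is a constant $c_d>0$, depending only on $d$, such that*

$$
\frac{c_d}{\max_{i\le d/2}\|b_i(S)\|_{2d}^2}\le\tau_d\le\frac1{\max_{i\le d/2}\|b_i(S)\|_2^2},
$$

*where $\|\cdot\|_q$ is the $L_q$ norm. For fixed $f$, $\tau_d$ has exact order $\rho^{\lfloor d/2\rfloor-\ell}$ as $\rho\to0$.*

(iii) *For every $d\ge2$ and $\eta>0$, there are an infinitely differentiable $f$ of Hermite rank greater than $d$ and a $\rho\in(0,1)$ such that $\tau_d\ge(1-\eta)\tau_*$.*

By part (i), when $\ell\ge4$ the limiting exponent skips the value 3. By part (ii), when $\rho$ is small, every even number below $\ell$, and $\ell$ itself, is the exponent on a nonempty interval of $\tau$. Part (iii) shows that many steps can instead occur almost at once. Together with Theorem 3, it gives the following result.

**Corollary 1** *For every $d\ge2$ and $\eta\in(0,1)$, there are an infinitely differentiable $f$ satisfying* (C3) *and a $\rho\in(0,1)$ such that, for all sufficiently small $\delta$,*

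$$
k(m,\delta)>d\ \text{ if }m\le(1-\eta)\tau_*/\delta^2,\qquad
k(m,\delta)\le2\ \text{ if }m>\tau_*/\delta^2.
$$

## 5 Examples

*Example 1* If $m\delta\le1$, the law

$$
P(Y=y\mid U)=2^{-m}\Big\{1+\delta\sum_jy_jf(U_j)\Big\}
$$

is admissible and $(\ell-1)$-masked, so that $k=\ell$. This elementary construction reaches $m=1/\delta$, which is only the square root of the order in Theorem 3.

Its conditional covariances are $-\delta^2f(U_j)f(U_{j'})$, so working independence is nearly correct. Exact conditional independence behaves quite differently. Let $P(U_1,U_2)$ be the derivative in $\rho$ of the bivariate normal log density, which is a centred quadratic polynomial. Under conditional independence,

$$
E\{Y_1Y_2P(U_1,U_2)\}=\delta^2\sum_\nu\nu f_\nu^2\rho^{\nu-1}>0,
$$

so the law is not 2-masked for any $m\ge2$. This is the Gaussian counterpart of the effect exploited by Bshouty et al. (2005).

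*Example 2* Let $f(u)=(\cos2u-4e^{-3/2}\cos u+3e^{-2})/3$, which has $\ell=4$. Using $\sum_\nu\nu f_\nu^2\rho^{\nu-1}=E\{f'(U_1)f'(U_2)\}$, we obtain

$$
\tau_*=\frac{9e^4}{4(1-\rho)(\sinh4\rho-4\sinh2\rho+4\sinh\rho)},
$$

which is about $97.6$ at $\rho=0.8$. In the weak signal limit, the sample size in Theorems 1 and 2 is $\min(s^4,p^2)$ for $m\delta^2<\tau_*$ and $\min(s^2,p)$ for $m\delta^2>\tau_*$, up to logarithmic factors.

*Example 3* Suppose that only $E(Y_j\mid X_j)=\delta f(X_j^{\mathrm T}\beta)$ is required, as in the formulation of Ma et al. (2016). Let $f(u)=EF(\sqrt{1-\rho}\,u+\sqrt\rho\,G)$ for a bounded $F$ with $\delta\sup|F|\le1$. For small $\delta$, this covers trigonometric polynomials such as that of Example 2.

Given $(S,W)$, draw the $Y_j$ independently with means $\delta F(W_j)$. Then $E(Y_j\mid U_j)=\delta f(U_j)$, and $F$ is centred with Hermite rank $\ell$. Given $Y$, the variables $S,W_1,\dots,W_m$ are independent and have Gaussian moments up to order $\ell-1$. The law of $(U,Y)$ is therefore $(\ell-1)$-masked. The proof of Theorem 1 uses only masking, so its bound holds with exponent $\ell$ for every $m$. Thus the gain from large clusters depends on conditioning on all visits in (2).

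## 6 Discussion

In this paper, we have found a limit on extending the variable selection of Ma et al. (2016) to many index covariates. In our Gaussian design, unspecified dependence can raise the power of $\min(s,\sqrt p)$ in the number of subjects that statistical query algorithms require. The marginal means alone rule out a power above two when $m>\tau_*/\delta^2$, and the constant $\tau_*$ is sharp for weak signals.

Several questions remain. First, Theorem 1 does not cover all polynomial-time algorithms. Second, our covariates are Gaussian, whereas Ma et al. (2016) assume a compactly supported index. Third, we have not treated other prevalences or autoregressive covariates. Finally, for $d\ge4$ we characterize and bound $\tau_d$ but have no closed form for it.

## Appendix

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_q$ for the $L_q$ norm of a random variable. Constants $c$ and $C$ may change from line to line. We use three known inequalities, in which $q\ge2$.

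- A polynomial $P$ of degree at most $d$ in Gaussian variables satisfies $\|P\|_q\le(q-1)^{d/2}\|P\|_2$ (hypercontractivity; Janson 1997, Chap. 5).
- The average $\bar\xi$ of $n$ independent copies of a centred variable $\xi$ satisfies $\|\bar\xi\|_q\le C(q/n)^{1/2}\|\xi\|_q$ (Marcinkiewicz–Zygmund).
- Let $M_1,\dots,M_n$ be independent centred $p_1\times p_2$ matrices, and let $K=4\{1+2\lceil\log(p_1+p_2)\rceil\}$. With $v=\max(\|\sum EM_iM_i^{\mathrm T}\|,\|\sum EM_i^{\mathrm T}M_i\|)$, Theorem I of Tropp (2015) states that

$$
\Big(E\Big\|\sum M_i\Big\|^2\Big)^{1/2}\le(Kv)^{1/2}+K\big(E\max_i\|M_i\|^2\big)^{1/2}. \tag{7}
$$

### Regularity conditions

- (C1) The subjects are independent and identically distributed. The columns of $X$ are independent $N(0,\mathbf R)$ vectors, with $\mathbf R=(1-\rho)\mathbf I+\rho\mathbf 1\mathbf 1^{\mathrm T}$ and known $\rho\in(0,1)$.
- (C2) $Y\in\{-1,1\}^m$ satisfies (2) with $\beta\in\Theta_s$ and $0<\delta<1$.
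- (C3) The function $f$ is measurable, $|f|\le1$, $f_0=0$, and $3\le\ell<\infty$.

### Proofs of Theorems 1 and 2

*Proof of Theorem 1* Take an admissible $(k-1)$-masked law, with conditional probabilities $\pi(y\mid u)$ and marginal probabilities $\pi(y)$. If $k=1$, any admissible law will do. Under $P_\beta$, draw $Y$ from $\pi(\cdot\mid X\beta)$. Under $P_0$, draw $Y$ from $\pi(\cdot)$ independently of $X$.

The likelihood ratio $L_\beta=\pi(Y\mid X\beta)/\pi(Y)$ satisfies $E_0L_\beta^2\le\chi:=2^m$. By masking, its Hermite expansion has the form

$$
L_\beta-1=\sum_{|\gamma|\ge k}c_\gamma(Y)h_\gamma(\widetilde X\beta).
$$

Since $E\{h_\gamma(\widetilde X\beta)h_{\gamma'}(\widetilde X\beta')\}=I(\gamma=\gamma')(\beta^{\mathrm T}\beta')^{|\gamma|}$, we obtain

$$
|E_0(L_\beta-1)(L_{\beta'}-1)|\le\chi|\beta^{\mathrm T}\beta'|^k. \tag{8}
$$

Choose a prime $q\in[r/4,r/2]$, and let $t=k+\lceil\log p\rceil$ and $\eta=t/q$. For small $c$, the assumption $1\le n\le c(r/\log p)^k$ ensures that $r$ exceeds any prescribed constant, that $\eta\le1/4$, and that $4n\chi\eta^k\le1$.

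We use the polynomial design of Nisan and Wigderson (1994). Identify the coordinates $2,\dots,q^2+1$ with $\mathbb F_q^2$. To each polynomial over $\mathbb F_q$ of degree less than $t$, assign the unit vector with equal positive entries on its graph and on coordinate 1. This gives a set $\mathcal B\subset\Theta_s$ of $q^t$ vectors whose pairwise inner products lie in $[0,\eta]$.

Fix a query $\phi$ and let $\sigma^2=E_0\phi(1-E_0\phi)$. Suppose that $J$ members of $\mathcal B$ satisfy $E_\beta\phi-E_0\phi>\sigma/\sqrt{2n}$. Summing over them and applying the Cauchy–Schwarz inequality and (8), we get

$$
J^2/(2n)\le\chi(J+J^2\eta^k),
$$

so $J\le4n\chi$. The same holds for the opposite sign. For every other $\beta$, the difference $\Delta=|E_\beta\phi-E_0\phi|$ satisfies

$$
\Delta^2\le\sigma^2/(2n)\le\{E_\beta\phi(1-E_\beta\phi)+\Delta\}/(2n).
$$

Hence $E_0\phi$ is a valid answer of $\mathrm{VSTAT}(n)$ under $P_\beta$.

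Let the oracle return $E_0\phi$ whenever this is valid, and $E_\beta\phi$ otherwise. Fix the random seed of the algorithm, and consider the run in which every answer is $E_0\phi$. The proportion of $\mathcal B$ for which the actual run differs from it is at most

$$
8n\chi\,p^{(\log r)/2}q^{-t}\le2q^{k-t}p^{(\log r)/2}\le2p^{\log4-(\log r)/2}\le1/4.
$$

Distinct members of $\mathcal B$ have different supports and are at distance greater than one. The output of this run is therefore successful for at most one of them. Averaging over $\beta$ and the seed bounds the success probability by $1/4+1/|\mathcal B|\le1/2$. □

For the remark after Theorem 1, note that distinct $\beta,\beta'\in\mathcal B$ satisfy $E\{f(X_1^{\mathrm T}\beta)-f(X_1^{\mathrm T}\beta')\}^2\ge Ef(G)^2$. By Hoeffding's inequality, least squares over $\mathcal B$ at the first visit succeeds with high probability from $C\log|\mathcal B|$ subjects.

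*Proof of Theorem 2* We proceed in three steps.

*Step I Find a tensor that carries signal.* The conditional probabilities of the admissible laws form a weak-* compact subset of $(L_\infty)^{2^m}$. On this set, the function

$$
\max_{y,\ 1\le|\gamma|\le k}\big|E\{I(Y=y)h_\gamma(\mathbf R^{-1/2}U)\}\big|
$$

is continuous. It is positive by the definition of $k$, and hence at least some $c_0>0$.

Under (2), the law of $(X\beta,Y)$ is admissible. Wick products satisfy

$$
\langle H_{\mathbf j},\beta^{\otimes d}\rangle=(\gamma!)^{1/2}h_\gamma(\widetilde X\beta),\qquad
E\langle H_{\mathbf j},F\rangle^2\le d!\,\|F\|_F^2 \tag{9}
$$

for every tensor $F$, where $\gamma$ counts the visits in $\mathbf j$. Thus, for some $d\le k$, $\mathbf j$ and $y$, the tensor $A=E\{I(Y=y)H_{\mathbf j}\}$ satisfies

$$
|\langle A,\beta^{\otimes d}\rangle|\ge c_0,\qquad\|A\|_F^2\le d!.
$$

Each entry averaged by the algorithm is dominated in absolute value by a Gaussian polynomial of degree at most $\ell$ with bounded $L_2$ norm. In Step 3 this holds conditionally on $\mathcal W$. There are polynomially many entries. Apply hypercontractivity and the Marcinkiewicz–Zygmund inequality with $q=C\log p$. With probability tending to one, every entry is then within its threshold $\lambda$ of its mean. On this event, each thresholded entry is within $2\lambda$ of its mean and does not exceed the mean in absolute value.

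*Step II Find a candidate correlated with $\beta$.* We show that, with probability tending to one, the list contains a tensor $F$, of some order $d'$, with

$$
\|F\|_F\le C,\qquad|\langle F,\beta^{\otimes d'}\rangle|\ge c. \tag{10}
$$

If $s\le\sqrt p$ or $d=1$, then $s^d\le r^{\max(k,2)}$. Let $F$ be the thresholded $\widehat A$. Then $\|F\|_F\le\|A\|_F$ and $|\langle F-A,\beta^{\otimes d}\rangle|\le2\lambda_{n_1}s^{d/2}\to0$, which gives (10).

Otherwise $d\ge2$ and $n_1\ge p^{d/2}(\log p)^{2\ell+5}/4$ for large $p$. View the tensors as $p^a\times p^{d-a}$ matrices. For a fixed matrix $\Gamma$ with $p^{d-a}$ columns and at most that many rows, let $M=\Gamma\{I(Y=y)H_{\mathbf j}-A\}^{\mathrm T}$. By (9) and hypercontractivity,

$$
\|EMM^{\mathrm T}\|\le Cp^a\|\Gamma\|^2,\qquad
\|EM^{\mathrm T}M\|\le C\|\Gamma\|_F^2,\qquad
\big\|\|M\|_F\big\|_q\le Cq^{d/2}p^{a/2}\|\Gamma\|_F.
$$

Since $n_1\le p^\ell$, inequality (7), with $q$ of order $\log p$ for the maximum, yields

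$$
E\|\Gamma(\widehat A-A)^{\mathrm T}\|^2\le C(\log p)^{d+2}
\Big\{\frac{p^a\|\Gamma\|^2+\|\Gamma\|_F^2}{n_1}+\frac{p^a\|\Gamma\|_F^2}{n_1^2}\Big\}. \tag{11}
$$

Taking $\Gamma=\mathbf I$ gives $E\|\widehat A\|^2\le C(\log p)^{d+2}(1+p^{d-a}/n_1)$. If $\Gamma$ has $p^a$ rows, the right side of (11) is at most $C(\log p)^{d+2}\|\Gamma\|^2p^a/n_1$. Now

$$
\widehat A\widehat A'^{\mathrm T}-AA^{\mathrm T}=\widehat A(\widehat A'-A)^{\mathrm T}+(\widehat A-A)A^{\mathrm T},
$$

and $\widehat A'$ is independent of $\widehat A$. Therefore,

$$
E\|\widehat A\widehat A'^{\mathrm T}-AA^{\mathrm T}\|^2\le C(\log p)^{2d+4}(p^a/n_1+p^d/n_1^2)\to0.
$$

Suppose that this norm is at most $c_0^2/4$, and let $(\mu_i,F_i)$ be the eigenpairs computed in Step 1. With $z=\beta^{\otimes a}$, we have $z^{\mathrm T}AA^{\mathrm T}z\ge c_0^2$, and so

$$
\sum_{\mu_i>c_0^2/2}\mu_i\langle F_i,z\rangle^2\ge c_0^2/4.
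$$

By Weyl's inequality, these $\mu_i$ sum to at most $2\,\mathrm{tr}(AA^{\mathrm T})\le2\,d!$. Hence one of the $F_i$ satisfies (10).

Finally, view $F$ as a matrix with $p$ rows, singular values $\sigma_i$ and left singular vectors $w_i$. By (10),

$$
c^2\le\|F^{\mathrm T}\beta\|^2=\sum_i\sigma_i^2(w_i^{\mathrm T}\beta)^2\le C^2\max_i(w_i^{\mathrm T}\beta)^2.
$$

*Step III Choose among the candidates.* Expanding $f$ in Hermite polynomials and integrating by parts shows that (3) has mean $c_w\beta$, where

$$
c_w=\delta\sqrt\ell\,f_\ell\,(w^{\mathrm T}\beta)^{\ell-1}.
$$

By Step II, $\max_w|c_w|\ge c_1$ for a constant $c_1>0$. By Step I, each thresholded vector has support in $\mathrm{supp}(\beta)$, has length at most $|c_w|$, and is within $2\lambda_n$ of $c_w\beta$ in every coordinate. Since $s\le r^2$, we have $\sqrt s\,\lambda_n\to0$. The selected $w$ thus satisfies $|c_w|\ge c_1-2\sqrt s\,\lambda_n\ge c_1/2$. Both conclusions follow. □

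### Proof of Theorem 3

Fix $1\le d<\ell$. Put $\varphi_0=1$, and choose smooth compactly supported functions $\varphi_1,\dots,\varphi_d$ such that

$$
E\{\varphi_a(G)h_{a'}(G)\}=I(a=a'),\qquad0\le a,a'\le d.
$$

They exist because $h_0,\dots,h_d$ are linearly independent on any interval. Write $\varphi_\kappa(v)=\prod_i\varphi_{\kappa_i}(v_i)$. We first prove three lemmas.

**Lemma 1** *Let $d\ge2$, and let $(S,V)$ have finite moments of all orders and satisfy* (5)*. Let $\Delta$ be the largest absolute value of the moments in* (6) *with $|\kappa|\ge2$. Then $\tau_d\ge\tau/(1+C_d\Delta)^2$, where $C_d$ depends only on $d$.*

*Proof* We may assume that $\Delta>0$. Denote these moments by $e_{a\kappa}$, and let $C_d=\sum\sup|\varphi_a\varphi_\kappa|$, summed over the same indices. The function

$$
1-(C_d\Delta)^{-1}\sum e_{a\kappa}\varphi_a(x)\varphi_\kappa(v)
$$

is a probability density with respect to $N(0,\mathbf I_{1+d})$. Under it, $S\sim N(0,1)$, $E(V\mid S)=0$, and the moments in question equal $-e_{a\kappa}/(C_d\Delta)$. Mix the original law with this one in the proportion $1:C_d\Delta$. The mixture satisfies (5) with $\tau/(1+C_d\Delta)^2$ in place of $\tau$, and it satisfies (6). □

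For large $m$, let $D$ be an integer with the parity of $m$ and $|D-m^{3/4}|\le1$. For $1\le i\le d$, define

$$
\varepsilon=\frac1D\sum_jY_j,\qquad
N_i=\frac1{\sqrt m}\sum_jh_i(W_j),\qquad
V_i=\frac1{\sqrt m}\sum_jY_jh_i(W_j). \tag{12}
$$

Call a law of $(S,W,Y)$ *balanced with amplitude $\delta$* if it is invariant under permutations of the visits and

$$
(S,W)\sim N(0,\mathbf I_{m+1}),\qquad E(Y_j\mid S,W)=\delta f(U_j),\qquad\varepsilon\in\{-1,1\}.
$$

A mixture of balanced laws is balanced, with the averaged amplitude. Let $Q_0$ be the balanced law of amplitude zero under which $Y$ is uniform on $\{y:\sum y_j=\pm D\}$ and independent of $(S,W)$.

For $\iota=(e,a,\gamma,\kappa)$ with $e\in\{0,1\}$ and $a+\sum_ii(\gamma_i+\kappa_i)\le d$, put

$$
\Pi_\iota=\Pi_\iota(\varepsilon,S,N,V)=\varepsilon^eh_a(S)h_\gamma(N)h_\kappa(V).
$$

Let $\mathcal I$ be the set of those $\iota$ with $e+|\kappa|\ge2$. The next lemma reduces masking to a set of equations whose number does not depend on $m$.

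**Lemma 2** *If $Q$ is balanced and $E_Q\Pi_\iota=E_{Q_0}\Pi_\iota$ for all $\iota\in\mathcal I$, then the law of $(U,Y)$ under $Q$ is admissible and $d$-masked.*

*Proof* Admissibility is immediate. We first extend the equalities to $\iota\notin\mathcal I$. If $e+|\kappa|=0$, then $\Pi_\iota$ is a function of $(S,W)$ alone. If $e+|\kappa|=1$, then $\Pi_\iota=\sum_jY_jP_j(S,W)$ for polynomials $P_j$ of degree at most $d$. Its mean under any balanced law is

$$
\delta\sum_jE\{f(U_j)E(P_j\mid U_j)\}=0,
$$

because $E(P_j\mid U_j)$ is a polynomial of degree less than $\ell$. In particular, $E_Q\varepsilon=0$. By permutation invariance, $Y$ has the same law under $Q$ and $Q_0$.

Fix $y$ with $\sum y_j=\varepsilon_0D$, where $\varepsilon_0=\pm1$, and a polynomial $P(S,W)$ of degree at most $d$. Under either law, $E(P\mid Y=y)$ is unchanged if we average $P$ over the permutations that preserve $y$. The average is symmetric within each of the groups $\{j:y_j=1\}$ and $\{j:y_j=-1\}$. It is therefore a polynomial in $S$ and the power sums of the two groups. Its weighted degree is at most $d$, where $S$ has weight 1 and an $i$-th power sum has weight $i$.

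On $\{Y=y\}$, the $i$-th power sums are affine functions of $N_l\pm V_l$, $l\le i$. The average thus equals a linear combination $\widetilde P(S,N,V)$ of the $\Pi_\iota$ with $e=0$. Permutation invariance gives

$$
E(P\mid Y=y)=E(\widetilde P\mid\varepsilon=\varepsilon_0)=E\{(1+\varepsilon_0\varepsilon)\widetilde P\}.
$$

The right side is the same under $Q$ and $Q_0$. Under $Q_0$, the left side is $EP$. Since $U$ is linear in $(S,W)$, the law is $d$-masked. □

**Lemma 3** *Let $\tau\ge0$. For each $m$, let $(\varepsilon^*,V^*)\in\{-1,1\}\times R^d$ be defined jointly with $(S,W)\sim N(0,\mathbf I_{m+1})$. Assume that*

$$
E(\varepsilon^*\mid S,W)=0,\qquad E(V^*\mid S,W)=\sqrt\tau\,b(S),
$$

*and that every moment of $V^*$ is bounded in $m$. Then, for all large $m$, there is a balanced law $Q$ with amplitude $\sqrt{\tau/m}$ such that, for every $\iota$,*

$$
E_Q\Pi_\iota-E\Pi_\iota(\varepsilon^*,S,N,V^*)\to0.
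$$

*Proof* We construct a vector $x\in[-1,1]^m$ with the desired properties and then round it.

Let $\xi=V^*-\sqrt\tau\,b(S)$ and

$$
\widetilde\xi=\xi I(\|\xi\|\le m^{1/8})-E\{\xi I(\|\xi\|\le m^{1/8})\mid S,W\}.
$$

Then $\|\widetilde\xi\|\le2m^{1/8}$, $E(\widetilde\xi\mid S,W)=0$, and $\widetilde\xi-\xi\to0$ in every $L_q$. Put

$$
x_j^0=m^{-1/2}\Big\{\sqrt\tau f(U_j)+\sum_{l=1}^d\widetilde\xi_l\varphi_l(W_j)\Big\},\qquad
t=\frac1D\sum_jx_j^0.
$$

We have $|x_j^0|\le Cm^{-3/8}$ and $|t|\le\omega$, where $\omega=Cm^{-1/8}$ is nonrandom and less than one for large $m$. With probability $1-\omega$, set $\varepsilon=\varepsilon^*$. With probability $\omega$, let $\varepsilon$ be a sign with conditional mean $t/\omega$. Then $E(\varepsilon-t\mid S,W)=0$. Define

$$
x_j=x_j^0+(D/m)(\varepsilon-t).
$$

For large $m$, it follows that

$$
|x_j|\le1,\qquad\sum_jx_j=\varepsilon D,\qquad E(x_j\mid S,W)=\sqrt{\tau/m}\,f(U_j).
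$$

Moreover,

$$
\frac1{\sqrt m}\sum_jx_jh_i(W_j)
=\frac{\sqrt\tau}m\sum_jf(U_j)h_i(W_j)
+\sum_l\frac{\widetilde\xi_l}m\sum_j\varphi_l(W_j)h_i(W_j)
+\frac Dm(\varepsilon-t)N_i. \tag{13}
$$

Apply the Marcinkiewicz–Zygmund inequality conditionally on $S$, and then Hölder's inequality. The three terms on the right differ from $\sqrt\tau\,b_i(S)$, $\xi_i$ and $0$, respectively, by $o(1)$ in every $L_q$. Hence (13) differs from $V_i^*$ by $o(1)$ in every $L_q$.

To round $x$, consider the polytope

$$
\Big\{z\in[-1,1]^m:\sum_j(z_j-x_j)h_i(W_j)=0,\ 0\le i\le d\Big\}.
$$

It contains $x$, and each of its vertices has at most $d+1$ coordinates in $(-1,1)$. Draw a vertex $z$ with conditional mean $x$.

Next, consider the polytope of points in $[-1,1]^m$ that have sum $\varepsilon D$ and agree with $z$ wherever $|z_j|=1$. A vertex of it has at most one coordinate in $(-1,1)$. Such a coordinate would equal $\varepsilon D$ minus a sum of $m-1$ signs. This is an odd integer, which is impossible. All vertices are therefore sign vectors, and we draw one of them, $Y$, with conditional mean $z$. Both draws can be made measurable by ordering the finitely many possible sets of active constraints.

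Thus $Y$ has conditional mean $x$ and sum $\varepsilon D$, and

$$
\Big|\frac1{\sqrt m}\sum_j(Y_j-x_j)h_i(W_j)\Big|\le\frac{2(d+1)}{\sqrt m}\max_j|h_i(W_j)|.
$$

The right side tends to zero in every $L_q$. Hence $V-V^*\to0$ and $\varepsilon-\varepsilon^*\to0$ in every $L_q$, and Hölder's inequality gives the convergence of the moments. Finally, permute the visits uniformly at random. This leaves (12) unchanged and makes the law balanced. □

*Proof of Theorem 3* We prove the two inequalities separately.

*Step I Bound $m_d(\delta)$ from above.* Let $d\ge2$, and take an admissible $d$-masked law on $m$ visits. Draw $S$ from its Gaussian conditional law given $U$, conditionally independently of $Y$, and put $W_j=(U_j-\sqrt\rho\,S)/\sqrt{1-\rho}$. Then $(S,W)\sim N(0,\mathbf I_{m+1})$ and $E(Y_j\mid S,W)=\delta f(U_j)$. The vector $V$ in (12) therefore satisfies (5) with $\tau=m\delta^2$.

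If $P(S,W)$ is a polynomial of degree at most $d$, then $E(P\mid U,Y)=E(P\mid U)$ is a polynomial in $U$ of degree at most $d$. Hence $E(P\mid Y)=EP$. For fixed $y$, each product $h_a(S)h_\kappa(V)$ in (6) is such a polynomial. Its conditional mean given $Y=y$ can thus be computed as if $(S,W)$ were standard normal.

In that computation, $V$ is independent of $S$ and has mean zero and identity covariance. Its cumulants of each higher order are $O(m^{-1/2})$, uniformly in $y$. The moments in (6) are consequently $O(m^{-1/2})$, and Lemma 1 yields

$$
m\delta^2\le\tau_d(1+Cm^{-1/2})^2.
$$

This proves $\limsup\delta^2m_d(\delta)\le\tau_d$, which is trivial for $d=1$. The same computation gives $EV_1^2=1$ exactly. By Jensen's inequality, $1\ge m\delta^2Eb_1(S)^2$, so that $m_2(\delta)\le\tau_*/\delta^2$.

*Step II Construct an exactly masked law.* Let (5) and (6) be feasible for some $\tau>0$, and fix $\lambda\in(0,1)$. For a balanced law $Q$, put

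$$
\mathcal M(Q)=(E_Q\Pi_\iota-E_{Q_0}\Pi_\iota)_{\iota\in\mathcal I}.
$$

Under $Q_0$ and given $Y$, the vector $(N,V)$ is independent of $S$ and is a normalized sum of independent centred vectors. Its covariance is $\mathbf I+O(D/m)$, and its higher cumulants are $O(m^{-1/2})$. Every $\iota\in\mathcal I$ has $\kappa\ne0$. Hence $E_{Q_0}\Pi_\iota\to0$ for $\iota\in\mathcal I$.

First, given $(S,W)$, draw $V^*$ from the conditional law of $V$ given $S$ in the solution of (5) and (6). Let $\varepsilon^*$ be an independent fair sign. Then $E\Pi_\iota(\varepsilon^*,S,N,V^*)=0$ for $\iota\in\mathcal I$. Lemma 3 gives a balanced law $Q_1$ with amplitude $\sqrt{\tau/m}$ and $\mathcal M(Q_1)\to0$.

Second, fix $\iota=(e,a,\gamma,\kappa)\in\mathcal I$. Given $(S,W)$, let $(\varepsilon^*,V^*)$ have density

$$
1\pm c\,(\varepsilon^*)^e\varphi_a(S)\varphi_\gamma(N)\varphi_\kappa(V^*)
$$

with respect to the product of a fair sign and $N(0,\mathbf I_d)$. Here $c>0$ is small and depends only on $d$. Since $e+|\kappa|\ge2$, the perturbation is orthogonal to $1$, $\varepsilon^*$ and each $V_i^*$. Thus Lemma 3 applies with $\tau=0$.

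By the central limit theorem and the boundedness of the moments of $N$, we have $E\{\varphi_\gamma(N)h_{\gamma'}(N)\}\to I(\gamma=\gamma')$. We therefore obtain balanced laws $Q_\iota^\pm$ of amplitude zero with

$$
\mathcal M(Q_\iota^\pm)\to\pm c\,\mathbf e_\iota,
$$

where $\mathbf e_\iota$ is the coordinate vector of $R^{\mathcal I}$ indexed by $\iota$.

For large $m$, the convex hull of the vectors $\mathcal M(Q_\iota^\pm)$ contains a ball of fixed radius about the origin. In particular, it contains $-\lambda\mathcal M(Q_1)/(1-\lambda)$. Hence there is a mixture $Q_2$ of the $Q_\iota^\pm$ such that

$$
\mathcal M\{\lambda Q_1+(1-\lambda)Q_2\}=0.
$$

By Lemma 2, this gives an admissible $d$-masked law with amplitude $\lambda\sqrt{\tau/m}$. Mixing with $Q_0$ gives every smaller amplitude. Taking $m=\lfloor\lambda^2\tau/\delta^2\rfloor$, we conclude that $\liminf\delta^2m_d(\delta)\ge\lambda^2\tau$. Letting $\lambda\to1$ and $\tau\to\tau_d$ proves the limit.

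The formula for $k$ follows because $k\le\ell$ and, for $d<\ell$, $k>d$ if and only if $m\le m_d(\delta)$. □

### Proof of Theorem 4

Write $\theta_i=\sqrt\tau\,b_i(S)$. Let $G_1,\dots,G_d$ be independent standard normal variables, independent of $S$. If (5) and (6) hold and $2i\le d$, then $1=EV_i^2\ge E\theta_i^2$. This proves the upper bounds in (i) and (ii).

(i) Let $\tau<\tau_*$, so that $\sigma^2=1-E\theta_1^2>0$. Define

$$
v(x)=\sigma^2\exp(tx-t^2/2),\qquad t=-E(S\theta_1^2)/\sigma^2.
$$

Then $Ev(S)=\sigma^2$ and $E\{Sv(S)\}=t\sigma^2$. Let $\zeta$ be an independent two-point variable with mean zero and variance one, and put

$$
V_1=\theta_1+v(S)^{1/2}\zeta,\qquad V_2=\theta_2+t'\zeta,
$$

together with $V_3=\theta_3$ when $d=3$. We have $EV_1=0$, $EV_1^2=1$ and $E(SV_1^2)=0$. The third moment of $\zeta$ can be any real number, and we choose it so that $EV_1^3=0$. We choose $t'$ so that $E(V_1V_2)=0$. These are all the conditions in (6) with $|\kappa|\ge2$ for $d\le3$. Hence every $\tau<\tau_*$ is feasible.

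(ii) Let $d'=\lfloor d/2\rfloor$, and choose $\tau$ so that $\max_{i\le d'}\|\theta_i\|_{2d}=1$. Put

$$
\Lambda=\exp\Big\{-\sum_{i\le d'}(\theta_iG_i+\theta_i^2/2)\Big\},\qquad
V_i=\begin{cases}\theta_i+G_i,&i\le d',\\ \theta_i\Lambda,&i>d'.\end{cases}
$$

Then (5) holds, and all moments are finite because the $\theta_i$ are bounded.

Consider an index in (6) with $|\kappa|\ge2$. If it involves some $V_i$ with $i>d'$, then it involves exactly one such variable, and linearly, because $2(d'+1)>d$. Given $S$, weighting by $\Lambda$ makes $(V_1,\dots,V_{d'})$ standard normal, so this moment is zero. Otherwise,

$$
E\{h_\kappa(V)\mid S\}=\prod_{i\le d'}\theta_i^{\kappa_i}/\sqrt{\kappa_i!},
$$

and Hölder's inequality bounds the moment by one in absolute value. Lemma 1 gives the lower bound with $c_d=(1+C_d)^{-2}$.

By (4) and hypercontractivity,

$$
|f_\ell|(1-\rho)^{i/2}\rho^{(\ell-i)/2}\le\|b_i(S)\|_2\le\|b_i(S)\|_{2d}
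\le\sum_{\nu\ge\ell}\binom{\nu}{i}^{1/2}\{(2d-1)\rho\}^{(\nu-i)/2}.
$$

Both ends have order $\rho^{(\ell-i)/2}$ as $\rho\to0$, which gives the order of $\tau_d$.

(iii) Fix a small $\epsilon>0$. Approximate the standard normal quantile function in $L_d(0,1)$ by a smooth compactly supported function, subtract its mean, and extend it periodically. This gives a smooth function $\psi$ of period one with

$$
\int_0^1\psi=0,\qquad\Big|\int_0^1h_\nu(\psi)\Big|\le\epsilon\quad(2\le\nu\le d).
$$

Let $\Psi$ be a periodic antiderivative of $\psi$, and define

$$
f(u)=\frac1\omega\Big[\Psi(\omega u)-\sum_{a=0}^dE\{\Psi(\omega G)h_a(G)\}\varphi_a(u)\Big].
$$

Then $f_0=\dots=f_d=0$, every derivative of $f$ is bounded, and $f'(u)=\psi(\omega u)+O(1/\omega)$ uniformly in $u$. By the Riemann–Lebesgue lemma, we can fix $\omega$ so large that $|f|\le1$ and

$$
|E[h_a(S)h_\nu\{f'(S)\}]|\le2\epsilon,\qquad0\le a\le d,\quad2\le\nu\le d.
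$$

In particular, $f$ is not constant, so its Hermite rank is finite and greater than $d$.

Now let $\rho\to1$ with $\tau=1/(1-\rho)$. Integration by parts in (4) gives

$$
b_i(x)=(1-\rho)^{i/2}(i!)^{-1/2}Ef^{(i)}(\sqrt\rho\,x+\sqrt{1-\rho}\,G).
$$

Hence $\theta_1\to f'(S)$ and $\theta_i\to0$ for $i\ge2$, boundedly. Take $V_1=\theta_1$ and $V_i=\theta_i+G_i$ for $i\ge2$. For $\rho$ close to one, Lemma 1 applies with $\Delta\le3\epsilon$. Since also $E\theta_1^2\ge1-3\sqrt2\,\epsilon$, we obtain

$$
\tau_d\ge\frac{\tau}{(1+3C_d\epsilon)^2},\qquad
\tau_*=\frac{\tau}{E\theta_1^2}\le\frac{\tau}{1-3\sqrt2\,\epsilon}.
$$

Choosing $\epsilon$ small enough completes the proof. □
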